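# Solving Polynomial Reachability Games by Linear Programming: Robust Completeness and Dimension-Free Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a polynomial reachability game, REACH and SAFE move a token over valuations of real variables, and REACH tries to bring it into a target set. Chatterjee, Goharshady, Karrabi, Seeliger and Žikelić solve such games by non-convex constraint solving. Their algorithm has a sub-exponential runtime bound at each fixed degree. It is guaranteed to succeed when the state space is compact and both a polynomial ranking certificate and a polynomial strategy exist.

We give a sound algorithm that searches by linear programming and runs in polynomial time at each fixed degree. It succeeds at some degree exactly when REACH wins robustly, that is, in bounded time and space despite small perturbations of the state. This covers all games in the earlier guarantee. It also covers every game won by REACH that has an open target, continuous moves and compact sets of SAFE moves.

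For bounded state spaces we prove, in addition, a degree bound that does not depend on the dimension. Suppose the non-convex constraints have a solution of degree $d$ with coefficient norms at most $B$ and margin $1/B$, and REACH chooses $m$ real numbers per move. Then degree $(m+1)^2B^{O(d^2)}$ suffices. The resulting problem is in polynomial time for fixed $d,B,m$, and is NP-hard if either $B$ or $m$ is unbounded.

## 1 Introduction

Reachability games on graphs model a controller that must achieve a goal against an adversarial environment. When the state consists of real quantities, the graph is infinite and the winner is undecidable. Algorithms therefore search for certificates of winning, and are judged by which games they are guaranteed to solve and at what cost.

For games described by polynomial inequalities, Chatterjee et al. [1] search for a polynomial ranking certificate together with a polynomial strategy. Their main result, Theorem 5 of [1], has three parts:

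- The algorithm is sound.
- It succeeds at a sufficiently high degree if the state space is compact and both polynomial objects exist.
- Its runtime is sub-exponential at each fixed degree.

No bound on the sufficient degree is given. The two polynomial objects can fail to exist in very simple winning games (Examples 1 and 2). The search is also non-convex, because the unknown certificate is multiplied by unknown multipliers and composed with the unknown strategy.

***Contributions.*** We strengthen the completeness and complexity parts of this theorem.

- *Theory.* We use *doubling certificates*, whose value at least doubles at each move. We prove that a certificate that is polynomial on a box exists if and only if REACH wins robustly. For continuous games, robust winning is the same as winning (Section 3).
- *Automation.* We compute these certificates by linear programming, in polynomial time for each fixed degree. The algorithm solves every robustly won game, within an explicit degree bound and with no assumption on the form of the strategy. For solutions of the non-convex constraints that have a margin, the degree bound is independent of the numbers of variables, labels and transitions (Section 4).
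- *Lower bounds.* This dimension-free bound depends on the magnitude of the solution and on the number of values REACH chooses per move. Unless $\mathrm P=\mathrm{NP}$, neither dependence can be removed (Section 5).

***Novelty and limitations.*** Any semi-decision procedure becomes polynomial at each fixed level if it is given a clock, so the substance of our result lies in the degree bounds. The main technical contribution is the dimension-free one. It turns a non-convex algebraic proof, with unknown invariants, multipliers and strategy, into a feasible point of a linear program that mentions none of them.

Our degrees can be much larger than those of [1], and we report no experiments. Games with no uniform bound on the number of moves are outside our guarantees. This includes the experiment in [1] with a symbolic precision parameter.

***Related work.*** The closest certificates come from control theory. Wu et al. [3] make one-player reach-avoid analysis convex by averaging a multiplicative growth condition over random inputs, and we take this idea from them. Similar inequalities define the $\gamma$-scaled submartingales of [5]. Xue [4] proves converse theorems for the one-player condition. He obtains continuous certificates when the transition kernels are uniformly absolutely continuous, and notes that a sum-of-squares search then succeeds at some degree. The works [3, 4] have no opponent. We know of no earlier dimension-free degree bound relating a convex search to the non-convex one.

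Grid abstractions are known to be complete for robust control problems [6]. Our cell programs use such an abstraction, and what we add there is a polynomial certificate of bounded degree. Winning in a bounded number of moves can also be semi-decided by unrolling the game, as in [7] for linear arithmetic. Unrolling covers non-robust games too, but does not produce polynomial certificates. Accelerated fixed-point methods [8] have no completeness guarantee.

Template synthesis by non-linear constraint solving goes back to [9], and [1] uses the version in [2]. We express positivity in the style of Handelman [10]. Polynomial approximations of step functions have been used inside algebraic proofs before, for example in [11].

## 2 Preliminaries

We use the model of [1].

**Definition 1 (Reachability game).** A game $\mathcal G$ has a set $X\subseteq\mathbb R^n$ of valuations and a finite set $\mathcal L$ of labels, each owned by REACH or SAFE. Its states form $\mathcal S=\mathcal L\times X$. There is a target set $\mathcal O\subseteq\mathcal S$ and an initial state $s_{init}=(l_{init},x_{init})\notin\mathcal O$. Each non-target state $s$ has a non-empty set $succ(s)$ of successors, which share one label.

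***Semantics.*** The owner of the current state selects a successor. REACH wins a play if it visits $\mathcal O$. We say that REACH wins the game if she has a strategy that wins every play from $s_{init}$.

For $A\subseteq\mathcal S$, let $pre(A)$ consist of the non-target REACH states with some successor in $A$ and the non-target SAFE states with all successors in $A$.

A *ranking certificate* [1] is a function $f:\mathcal S\to\mathbb R$ such that $f(s_{init})\ge0$ and every non-target $s$ with $f(s)\ge0$ lies in $pre(\{s':0\le f(s')\le f(s)-1\})$. Note that $f$ takes no value in $[0,1)$ at a non-target state.

***Robust winning.*** For integers $\rho,k\ge1$, let $X_\rho=X\cap[-\rho,\rho]^n$. Define an increasing sequence by $A_0=\mathcal O$ and

$$A_{t+1}=\mathcal O\cup\{(l,x): x\in X_\rho,\ (l,y)\in\mathcal O\cup pre(A_t)\text{ for all }y\in X_\rho\text{ with }\|y-x\|_\infty\le 2/k\}.$$

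REACH wins *$(\rho,k,T)$-robustly* if $s_{init}\in A_T$. She wins *robustly* if this holds for some $\rho,k,T$.

***Continuous games.*** A game is *continuous* if:

- $\mathcal O$ is open in $\mathcal S$;
- $succ(s)$ is compact at non-target SAFE states;
- $\mathcal O\cup pre(Z)$ is open whenever $Z$ is open.

Given the first condition, the last holds if $succ$ is upper hemicontinuous on non-target SAFE states and lower hemicontinuous on non-target REACH states. The set $X$ need not be compact.

***Positivity.*** A *domain* is given by finitely many polynomial inequalities $g\ge0$, whose left-hand sides are its *generators*. An equality counts as two inequalities. We write $p\succeq q$ *at level $D$* if $p-q$ is a non-negative linear combination of products of at most $D$ generators, including the empty product $1$. This implies $p\ge q$ on the domain. The norm $\|p\|$ is the sum of the absolute values of the coefficients of $p$.

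## 3 Doubling Certificates for Reachability Games

The results of this section do not require the game to be polynomial.

***Motivation.*** A ranking certificate imposes progress only where $f\ge0$, and for REACH only at a successor of her choice. Both restrictions cause non-convexity. A function that grows geometrically avoids both. Its growth condition can be imposed on losing states too, since $-1\ge2\cdot(-1)$. It can also grow fast enough that one good successor dominates an average over all candidates.

**Definition 2 (Doubling certificate).** A *doubling certificate* is a function $W:\mathcal S\to\mathbb R$, bounded above, such that:

- (D1) $W(s_{init})\ge1$.
- (D2) Every non-target $s$ with $W(s)>0$ lies in $pre(\mathcal O\cup\{s':W(s')\ge2W(s)\})$.

It is *box-polynomial* if, for some $\rho$, it equals a polynomial $W_l$ on each $\{l\}\times X_\rho$ and equals $-1$ elsewhere.

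***Soundness.*** Every doubling certificate yields a ranking certificate.

**Theorem 3 (Soundness).** *Let $W\le M$ be a doubling certificate. Define $f=0$ on $\mathcal O$, $f=1+\log_2(M/W)$ at other states with $W>0$, and $f=-1$ elsewhere. Then $f$ is a ranking certificate. REACH wins within $1+\log_2M$ moves by always choosing a successor provided by (D2).*

*Proof.* A non-target state with $W>0$ has $f\ge1$. A move provided by (D2) either enters $\mathcal O$, where $f=0$, or at least doubles $W$. In both cases $f$ drops by at least $1$ and stays non-negative. ∎

***Completeness.*** The next theorem is proved in Appendix B.

**Theorem 4 (Completeness).** *A box-polynomial doubling certificate exists if and only if REACH wins robustly. She wins robustly in each of the following cases:*

- *(a) the game is continuous and REACH wins it;*
- *(b) $X$ is compact and there is a continuous ranking certificate.*

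**Example 1.** Let $X=[-1,1]$, with SAFE labels $\mathtt A$ and $\mathtt E$. Both move to $\mathtt E$ and keep $x$. The initial state is $(\mathtt A,1)$ and the target is $\{(\mathtt E,x):x>0\}$.

A ranking certificate has $f(\mathtt A,1)\ge1$. It has $f(\mathtt A,-1)<0$, because that state is losing. If $f$ were continuous, it would vanish at a non-target state, which is impossible. So the algorithm of [1] fails at every degree. However, $W_{\mathtt A}=x$ and $W_{\mathtt E}=2x$ form a doubling certificate.

## 4 Algorithm for Solving Reachability Games

***Assumption: Polynomial games.*** From now on, $X$, $\mathcal O$ and the successor relation are Boolean combinations of polynomial inequalities with rational coefficients, and $x_{init}$ is rational. The input size $|\mathcal G|$ counts degrees in unary.

***Clauses.*** If $X\subseteq[-1,1]^n$, the input may also list the moves as *clauses*, which then count towards $|\mathcal G|$. The domain of each clause includes the generators $1\pm v$ for each of its variables $v$.

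- A *SAFE clause* $(l,l',K)$ has a domain $K$ in the variables $(x,x')$. For each SAFE move $(l,x)\to(l',x')$ between non-target states, some such clause must have $(x,x')\in K$.
- A *REACH clause* $(l,l',K,F,h)$ has a domain $K$ in $x$, a polynomial map $F(x,u)$ with $m$ *controls* $u\in[-1,1]^m$, and a list of polynomials $h_j(x,u)$. For each non-target REACH state $(l,x)$, some such clause must have $x\in K$ and the following property: $(l',F(x,u))$ is a successor whenever all $h_j(x,u)>0$.

After rescaling, any game with bounded $X$ has such a list. One takes disjunctive normal forms, relaxes strict inequalities in the domains, and sets $F(x,u)=u$. Assignments in the updates should instead be placed in $F$, which lowers $m$. SAFE may choose any number of variables.

***Algorithm overview.*** Given a degree parameter $D$, the algorithm builds two families of linear programs. *Cell programs* apply to all polynomial games. *Clause programs* use no partition of the state space. Every relation $\succeq$ below is imposed at level $D$.

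***Step 1: Setting up templates.*** Each program has an unknown polynomial $W_l(x)$ of degree at most $D$ for each label, and the constraint $W_{l_{init}}(x_{init})\ge1$.

***Step 2: Collecting cell constraints.*** This step is performed only if $n\le D$. It builds one program for each pair $\rho,k\le D$ with $x_{init}\in X_\rho$.

Tile $[-\rho,\rho]^n$ by closed cubes $Q$ of side $1/k$, and call the sets $\{l\}\times Q$ *cells*. Each non-target state $s$ in a cell $C$ generates *patterns* $(C,J)$ as follows.

- If SAFE owns $s$, take $J=\{C'\}$ for each cell $C'$ containing a non-target successor. Also take $J=\{\bot\}$ if some non-target successor lies outside the box.
- If REACH owns $s$ and has no successor in $\mathcal O$, let $J$ consist of $\bot$ and all cells that meet $succ(s)$.

The patterns are computed by quantifier elimination. Introduce an unknown number $w_C$ for each cell, and put $w_\bot=-1$. For each cell $C=\{l\}\times Q$ and each pattern $(C,J)$, require

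$$W_l\succeq w_C\qquad\text{and}\qquad \frac1{|J|}\sum_{C'\in J}w_{C'}\succeq2W_l\qquad\text{on }Q.\tag{1}$$

***Step 3: Collecting clause constraints.*** This step is performed only if clauses are given. It builds one program for each $k\le D$. For each SAFE clause, require

$$W_{l'}(x')\succeq2W_l(x)\quad\text{on }K.\tag{2}$$

For each REACH clause, introduce an unknown polynomial $Y(x,u)$ of degree at most $D$. With $\Gamma=\{j/k:-k\le j\le k\}^m$, require

$$\begin{aligned}
W_{l'}(F(x,u))&\succeq Y&&\text{on }K\times[-1,1]^m,\\
0&\succeq Y&&\text{on }(K\times[-1,1]^m)\cap\{h_j\le0\},\text{ for each }j,\\
\frac1{|\Gamma|}\sum_{u\in\Gamma}Y(x,u)&\succeq2W_l(x)&&\text{on }K.
\end{aligned}\tag{3}$$

***Step 4: Solving the constraints.*** Comparing coefficients turns (1)–(3) into linear constraints. The algorithm builds and solves the programs one at a time, cell programs first. It returns $W$ from the first feasible program, extended by $-1$ outside the box. If no program is feasible, it returns UNKNOWN.

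To compare with the non-convex search, we describe its solutions.

**Definition 5 (Witness).** Let $d\ge1$ and $B\ge2$ be integers. A *witness of degree $d$ and size $B$* assigns to each label a polynomial $f_l$ and at most $B$ invariant polynomials $I_{l,i}$. It assigns to each REACH clause a polynomial strategy $\sigma(x)=(\sigma_1,\dots,\sigma_m)$.

The *goals* of a clause are

$$I_{l',i}(x')-1/B\qquad\text{and}\qquad f_l(x)-f_{l'}(x')-1.$$

In a REACH clause, $x'$ stands for $F(x,\sigma(x))$, and there are the further goals $h_j(x,\sigma(x))-1/B$ and $1\pm\sigma_i(x)$. We require:

- (W1) $I_{l_{init},i}(x_{init})\ge1/B$ for all $i$.
- (W2) Each goal equals a sum $\sum_\nu q_\nu^2\gamma_\nu$, where each $\gamma_\nu$ is $1$, a generator of $K$, or some $I_{l,i}$. Here $\deg q_\nu\le d$ and $\sum_\nu\|q_\nu\|^2\le B$.
- (W3) Each $f_l$, $I_{l,i}$, $\sigma_i$, $F_i$, $h_j$ and generator has degree at most $d$ and norm at most $B$.

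The identities in (W2) are the Putinar or Farkas representations sought in [1], where the only invariant is $f_l$ itself. A witness generalizes these by allowing separate invariants. It restricts them by asking for the margin $1/B$. Solutions without a margin are covered by item 2(b) below.

**Theorem 6.** *There is an absolute constant $c$ such that the following hold for every polynomial game $\mathcal G$ with $n$ variables.*

1. *(Soundness) Any output is a doubling certificate. It yields a ranking certificate and a memoryless winning strategy for REACH.*

2. *(Completeness) The algorithm succeeds for some $D$ if and only if REACH wins robustly. If she wins $(\rho,k,T)$-robustly, it succeeds for all $D\ge c\,n^2T(\rho k)^2\log(2\rho k)$. In particular:*
   - *(a) On a continuous game, it succeeds for some $D$ if and only if REACH wins.*
   - *(b) Suppose $X\subseteq[-\rho,\rho]^n$ and there is a polynomial ranking certificate of degree at most $d$, bounded in absolute value by $B$ on that box. Then it succeeds with $D=\tilde O(\rho^2n^4d^4B^3)$. No assumption on the strategy is needed.*

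3. *(Dimension-free bound) If $\mathcal G$ is given with clauses having $m$ controls and has a witness of degree $d$ and size $B$, the algorithm succeeds for all $D\ge(m+1)^2B^{cd^2}$.*

4. *(Complexity) For each fixed $D$, the runtime is polynomial in $|\mathcal G|$. Hence the games in item 3 are solved in polynomial time for fixed $d,B,m$. For fixed $n$, the games in item 2(b) are solved in time polynomial in $|\mathcal G|,\rho,d,B$.*

The proof is in Appendices C and D. Item 2(b) alone covers every game in the semi-completeness guarantee of [1].

## 5 Case Studies and Lower Bounds

***Case study: No continuous strategy.*** Polynomial strategies can fail for topological reasons.

**Example 2.** Let $X=[-1,1]^2$. At label $\mathtt S$, SAFE chooses $x$ and sets $y=0$. At label $\mathtt R$, REACH sets $y=u$ for any $u\in[-1,1]$. The state then stays fixed at the SAFE label $\mathtt E$, where the target is $(y-x)^2>1/4$.

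REACH wins. But every continuous choice $u=\sigma(x)$ has a fixed point, and SAFE wins by choosing it. So no polynomial strategy is winning.

The clause program with $k=1$ and $D=4$ has the solution

$$W_{\mathtt S}=1,\qquad W_{\mathtt R}=2,\qquad W_{\mathtt E}=48(y-x)^2-12,\qquad Y=W_{\mathtt E}(x,u).$$

The averaging constraint reads $48(x^2+1/3)\succeq0$, which is Lemma 8(d) with $e=3$.

***Case study: Cinderella–Stepmother game.*** Consider this game [12], in either of the two variants of [1], with a fixed rational capacity $0<U<2$. Declare overflowing states to be targets at both labels, which does not change the winner. The target is then open, Stepmother's moves are translates of a fixed compact set, and Cinderella chooses among five linear maps. So the game is continuous. Stepmother wins it [1], and Theorem 6 guarantees that the algorithm solves it at some degree.

***Lower bounds.*** The next theorem is proved in Appendix E.

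**Theorem 7.** *For each of the following classes, it is NP-hard to distinguish its members from games won by SAFE.*

1. *Games with $n=m=1$ that have a quadratic ranking certificate, an affine winning strategy, and a witness of degree $2$.*
2. *Games with a witness of degree $3$ and size $B_0$, for an absolute constant $B_0$.*

Thus, unless $\mathrm P=\mathrm{NP}$, neither $B$ nor $m$ can be dropped from item 3 of Theorem 6. The certificates in the first class have polynomially many bits. So the fixed-dimension runtime in item 4 cannot be made polynomial in $\log B$ either.

## 6 Conclusion

Linear programming solves every polynomial reachability game that REACH wins robustly. It also simulates non-convex witnesses with a margin, at a degree independent of the dimension. It remains open whether the dependence on $d$ in that simulation can be made polynomial, and whether a similar convex search exists for Büchi objectives.

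## Appendix A: Two Lemmas on Positivity

Sums and products of polynomials that are $\succeq0$ are again $\succeq0$. The level of a sum is at most the largest level of a term, and levels add under products. The first lemma collects standard facts.

**Lemma 8.** *Let $e,b\ge0$ be constants.*

- *(a) If $p\succeq-e$ and $0\preceq\alpha\preceq b$, then $\alpha p\succeq-be$.*
- *(b) If $0\preceq\alpha_i\preceq1$ for all $i$, then $0\preceq1-\prod_i\alpha_i\preceq\sum_i(1-\alpha_i)$.*

*If $1\pm v$ are generators for every variable $v$, then also:*

- *(c) $-\|p\|\preceq p\preceq\|p\|$ at level $\deg p$.*
- *(d) For each integer $e\ge1$, $q^2\succeq-\|q\|^2/e$ at level $(e+1)\deg q$.*

*Proof.* For (a), use $\alpha p+be=\alpha(p+e)+e(b-\alpha)$.

For (b), use $1-\prod_i\alpha_i=\sum_i(1-\alpha_i)\prod_{j<i}\alpha_j$ and induction.

For (c), the identity $2(1\pm pq)=(1+p)(1\pm q)+(1-p)(1\mp q)$ gives the claim for monomials by induction. Now sum over the monomials.

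For (d), assume $\|q\|=1$. Take $e+1$ independent signs of mean $q$. The expected square of their sum is $(e+1)(1+eq^2)$. Expanding the expectation writes this polynomial as a non-negative combination of the products $(1+q)^j(1-q)^{e+1-j}$. Apply (c). ∎

**Lemma 9 (Soft threshold).** *Let $R\ge2$, $0<\delta<1$ and $\nu=\lceil4R^2\log_2(2R/\delta)\rceil$. There is a univariate polynomial $H$ of degree at most $\nu$ with $H(-t)=1-H(t)$ and the following properties, for every polynomial $t$ with $-R\preceq t\preceq R$.*

- *(H1) $0\preceq H(t)\preceq1$ and $(t+1)H(t)\succeq-\delta$. The level is at most $\nu+1$ times that of $R\pm t\succeq0$.*
- *(H2) If $0\preceq\omega\preceq1$ and $\omega(t-2)\succeq-e$ for a constant $e\ge0$, then $\omega(1-H(t))\preceq e+\delta$.*

*In particular, $t\succeq2$ implies $H(t)\succeq1-\delta$, and $t\preceq-2$ implies $H(t)\preceq\delta$.*

*Proof.* Put $p=(R+t)/(2R)$ and $b_{\nu,j}=\binom\nu jp^j(1-p)^{\nu-j}$. These polynomials are $\succeq0$ and sum to $1$. With $\lambda=1+1/R$, define

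$$c_j=\frac1{1+\lambda^{\nu/2-j}},\qquad H=\sum_{j=0}^\nu c_jb_{\nu,j}.$$

Since $c_j+c_{\nu-j}=1$, we get $H(-t)=1-H(t)$ and $0\preceq H\preceq1$.

We have $t+1=(R+1)p-(R-1)(1-p)$. Therefore $(t+1)H=\sum_{j=0}^{\nu+1}\beta_jb_{\nu+1,j}$, where, with $\xi=j/(\nu+1)$,

$$\beta_j=(R+1)\xi c_{j-1}-(R-1)(1-\xi)c_j\ \ge\ c_j\big((2R-1)\xi-(R-1)\big).$$

The inequality uses $c_j\le\lambda c_{j-1}$.

If $\beta_j<0$, then $\xi<\frac12-\frac1{4R}$, so $j-\frac\nu2<\frac12-\frac\nu{4R}$. As $\lambda^R\ge2$, this gives $c_j\le\lambda^{j-\nu/2}\le2\cdot2^{-\nu/(4R^2)}$. Hence $\beta_j\ge-Rc_j\ge-\delta$. So $\beta_j+\delta\ge0$ for all $j$, which proves (H1).

For (H2), apply (H1) to $-t$ and use Lemma 8(a) twice:

$$\omega H(-t)(1-t)\succeq-\delta,\qquad\omega H(-t)(t-2)\succeq-e.$$

Adding these gives $\omega H(-t)\preceq e+\delta$. ∎

## Appendix B: Proof of Theorem 4

***Solutions of (1) are certificates.*** Let $s$ be a non-target state with $W(s)>0$. It lies in a cell $C$. By (1), every pattern $(C,J)$ has some $C'\in J$ with $w_{C'}\ge2W(s)$. This $C'$ is not $\bot$, and $W\ge w_{C'}$ on it.

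If SAFE owns $s$, it follows that every non-target successor lies in the box and has $W\ge2W(s)$. If REACH owns $s$, she has either a target successor or a successor with $W\ge2W(s)$. This is (D2).

***Robust winning gives a solution of (1).*** Suppose REACH wins $(\rho,k,T)$-robustly. Put

$$N=(2\rho k)^n,\qquad\Lambda=4N(N+1),\qquad\delta=\frac1{8N\Lambda^T},\qquad R=10\rho k,$$

and take $H$ from Lemma 9. For a cube $Q=\prod_i[a_i,b_i]$, let

$$\chi_Q=\prod_{i=1}^nH\big(2+4k(x_i-a_i)\big)\,H\big(2+4k(b_i-x_i)\big).$$

An affine function that is non-negative on a cube is $\succeq0$ there at level $1$. So Lemmas 8(b) and 9 give:

- $0\preceq\chi_Q\preceq1$ on every cube;
- $\chi_Q\succeq1-2n\delta\ge1/2$ on $Q$;
- $\chi_Q\preceq\delta$ on each cube disjoint from $Q$, because one argument of $H$ is at most $-2$ there.

These relations hold at level $O(n\nu)=O(n^2T(\rho k)^2\log(2\rho k))$, which also bounds the degree of $\chi_Q$.

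Let $r(C)$ be the least $t\le T$ such that the cell $C$ meets $A_t\setminus\mathcal O$. If there is none, let $r(C)=\infty$, and read $\Lambda^{-\infty}$ as $0$. Define

$$W_l=4\sum_Q\Lambda^{T-r(\{l\}\times Q)}\chi_Q-1,\qquad w_C=2\Lambda^{T-r(C)}-1.$$

The first relation in (1) follows from $\chi_Q\succeq1/2$. It also gives $W(s_{init})\ge1$.

Consider a pattern $(C,J)$ with $C=\{l\}\times Q$. Let $t$ be the minimum of $r$ over the cells that meet $C$. Then, on $Q$,

$$2W_l\preceq8N\Lambda^{T-t}+8N\Lambda^T\delta-2=8N\Lambda^{T-t}-1.$$

If $t=\infty$, the second relation in (1) follows, as every $w_{C'}\ge-1$.

Otherwise, the state $s\in C$ that generates the pattern is within distance $2/k$ of a state of $A_t\setminus\mathcal O$ with the same label. Hence $s\in pre(A_{t-1})$. For either owner of $s$, the set $J$ therefore contains a cell $C'$ with $r(C')\le t-1$. Since $|J|\le N+1$, the average in (1) is at least

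$$\frac{2\Lambda^{T-t+1}}{N+1}-1=8N\Lambda^{T-t}-1,$$

as required.

***Certificates give robust winning.*** Let $W\le M$ be a box-polynomial doubling certificate. Choose $k$ so that each $W_l$ varies by at most $1/4$ over distance $2/k$ in the box.

We claim that $W(s)\ge1$ and $W(s)>M(2/3)^t$ imply $s\in A_t$. This is vacuous for $t=0$. For the inductive step, each perturbation of $s$ has value at least $\frac34W(s)$. By (D2), it lies in $\mathcal O$ or in $pre(\mathcal O\cup\{W\ge\frac32W(s)\})$. The latter set is contained in $pre(A_{t-1})$ by induction. Taking $t$ large gives $s_{init}\in A_t$.

***Case (a).*** Define $\hat A_t^{\rho,k}$ like $A_t$, but with $y$ ranging over $X$ instead of $X_\rho$. These sets are contained in the corresponding $A_t$ and increase with $\rho$, $k$ and $t$. Let $Z$ be the union of their interiors. Then $\mathcal O\subseteq Z$.

Let $s\in pre(Z)$. The union is directed and SAFE's successor sets are compact. So $s\in pre(Z_0)$ for the interior $Z_0$ of a single $\hat A_t^{\rho,k}$. The open set $\mathcal O\cup pre(Z_0)$ contains a ball around $s$. For large $\rho'$ and $k'$, the concentric ball of half the radius lies in $\hat A_{t+1}^{\rho',k'}$. Thus $s\in Z$.

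So $pre(Z)\subseteq Z$, and from any state outside $Z$, SAFE can keep the play outside $Z$ forever. Since REACH wins, $s_{init}\in Z$.

***Case (b).*** Choose $\rho$ with $X=X_\rho$. Choose $k$ so that the ranking certificate $f$ varies by at most $1/2$ over distance $2/k$.

We claim that $0\le f(s)\le t/2$ implies $s\in A_t$. This is clear for target states. For a non-target $s$ we have $f(s)\ge1$, which settles $t=0$. For the inductive step, every non-target perturbation of $s$ has a value in $[1/2,(t+1)/2]$. It therefore lies in $pre(\{0\le f\le(t-1)/2\})\subseteq pre(A_{t-1})$.

Hence REACH wins $(\rho,k,\lceil2f(s_{init})\rceil)$-robustly. ∎

## Appendix C: Proof of Theorem 6, Items 1, 2 and 4

***Soundness.*** Cell programs were treated in Appendix B. In a clause program, (2) gives (D2) at SAFE states.

At a non-target REACH state with $W_l(x)>0$, take a clause that covers it. By the last line of (3), some $u\in\Gamma$ has $Y(x,u)\ge2W_l(x)>0$. By the second line, all $h_j(x,u)>0$, so the move is legal. By the first line, it at least doubles $W$. Now apply Theorem 3.

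Such a $u$ can be found by fixing its coordinates one at a time without lowering the average of $Y$. For cell programs, a move satisfying (D2) can be found by quantifier elimination.

***Completeness.*** Every output is box-polynomial, so success implies robust winning by Theorem 4. The converse and the bound on $D$ were proved in Appendix B. Item 2(a) follows from Theorem 4(a).

For item 2(b), Markov's inequality bounds each partial derivative of $f$ by $d^2B$ on the box. The argument for case (b) therefore applies with $k=\lceil4nd^2B\rceil$ and $T=\lceil2B\rceil$. Substituting these values gives the stated degree.

***Complexity.*** We use two standard bounds [13, Chapters 13 and 14]. For polynomials in $O(n)$ variables, one can eliminate a block of quantifiers, and list all realizable sign conditions, in time $E^{\mathrm{poly}(n)}$. Here $E$ bounds the input length and the degrees.

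For each source label and each cell, eliminate the quantifiers from "$s$ has a successor in this cell". Do the same for the analogous conditions involving $\mathcal O$ and the exterior of the box. The sign conditions of the resulting polynomials, together with those defining $X$, $\mathcal O$ and the cubes, determine all patterns. Each relation in (1) has $(D+1)^{O(n)}$ coefficients. So the cell programs can be built and solved in time $(|\mathcal G|D)^{\mathrm{poly}(n)}$. They are built only when $n\le D$.

The clause programs involve $|\mathcal G|^{O(D)}$ monomials and products of generators. The average of a monomial over $\Gamma$ is a product of one-dimensional averages, so $\Gamma$ is never enumerated. Since linear programming is in polynomial time, these programs take time $|\mathcal G|^{O(D)}$.

Both bounds are polynomial for fixed $D$. At the degree given in item 2(b), a cell program is feasible and the clause programs are never reached. This gives the claim for fixed $n$. ∎

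## Appendix D: Proof of Theorem 6, Item 3

We construct a solution of a clause program from the witness. The certificate is a soft indicator of the invariant, multiplied by a high power of a decreasing function of the rank. The polynomial $Y$ also contains a soft indicator of the controls close to $\sigma(x)$.

***Parameters.*** Put

$$L=8d^2B^{d^2+d+2},\quad k=6L,\quad R=3kB,\quad M=11B^2k,\quad N=|\Gamma|=(2k+1)^m,\quad\theta=1+\frac1{9R}.$$

Let $a$ be the least integer with $\theta^a\ge2N$. Then $\theta^a\le4N$. Put

$$\varepsilon=\frac{3^{-a}}6,\qquad\delta=\frac{\varepsilon}{8N(a+B+m)M},$$

and take $H$ from Lemma 9 for these $R$ and $\delta$.

***Construction.*** For each label, define

$$t_{l,i}=5BI_{l,i}-1,\qquad\chi_l=\prod_iH(t_{l,i}),\qquad P_l=\frac{2R-f_l}{3R},\qquad V_l=\chi_lP_l^a,\qquad W_l=\frac{V_l}\varepsilon-2.$$

Fix a clause from $l$ to $l'$. We omit the index $l$. A prime denotes the corresponding polynomial of $l'$, evaluated at $x'$ in a SAFE clause and at $F(x,u)$ in a REACH clause.

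In a SAFE clause, let $\omega=\chi$. In a REACH clause, let

$$v_i=k(\sigma_i-u_i),\qquad\omega=\chi\prod_{i=1}^mH(3+v_i)H(3-v_i).$$

In both cases let $Z=\theta^a\omega P^a$. In a REACH clause let $Y=Z/\varepsilon-3$.

The polynomials $f$, $f'$ and all arguments of $H$ have norm at most $R$. By Lemmas 8(c) and 9, the polynomials $\chi,\chi',\omega,P,P'$ lie between $0$ and $1$ in the order $\preceq$. Also $P\succeq1/3$.

***Step 1: Goals hold under $\chi$.*** We show that each goal $y$ satisfies

$$\chi\,(y+1/k)\succeq-2B\delta\quad\text{on }K.\tag{4}$$

Write $y=\sum_\nu q_\nu^2\gamma_\nu$ as in (W2), and put $\alpha_\nu=q_\nu^2+\|q_\nu\|^2/(B^2k)$. By Lemma 8(c) and (d), $0\preceq\alpha_\nu\preceq2\|q_\nu\|^2$.

The difference $y-\sum_\nu\alpha_\nu\gamma_\nu$ has norm at most $1/k$. So $y+1/k\succeq\sum_\nu\alpha_\nu\gamma_\nu$.

Moreover $\chi\gamma_\nu\succeq-\delta$. This is immediate if $\gamma_\nu$ is $1$ or a generator. If $\gamma_\nu=I_i$, it follows from (H1), because $t_i+1=5BI_i$. Lemma 8(a) and $\sum_\nu\|q_\nu\|^2\le B$ now give (4).

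***Step 2: Controls near the strategy are good.*** Let $z$ be any of

$$t'_i-2,\qquad3(f-f')-1,\qquad3Bh_j-1,$$

the last only in a REACH clause. We show that

$$\omega z\succeq-M\delta.\tag{5}$$

In a REACH clause, let $z_\sigma$ be $z$ with $\sigma(x)$ substituted for $u$. In a SAFE clause, let $z_\sigma=z$. Then $z_\sigma=by+2$ for a goal $y$ and a constant $0<b\le5B\le k$. So (4) and Lemma 8(a) give

$$\omega(z_\sigma-1)\succeq-10B^2\delta.$$

This proves (5) for SAFE clauses.

In a REACH clause, $z$ has degree at most $d^2$ and norm at most $8B^{d+2}$. Replace the factors $u_i$ of each monomial by $\sigma_i$, one at a time. This gives polynomials $w_i(x,u)$ of degree at most $d^3$ with

$$z-z_\sigma=-\frac1k\sum_iv_iw_i,\qquad\sum_i\|w_i\|\le L.$$

By (H1), $\omega(4\pm v_i)\succeq-\delta$. The identity

$$2(4\|w_i\|-v_iw_i)=(\|w_i\|-w_i)(4+v_i)+(\|w_i\|+w_i)(4-v_i)$$

and Lemma 8(a) give $\omega(4\|w_i\|-v_iw_i)\succeq-2\|w_i\|\delta$.

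Sum over $i$ and divide by $k=6L$. The result implies $\omega(1+z-z_\sigma)\succeq-\delta$. Adding the bound on $\omega(z_\sigma-1)$ proves (5).

***Step 3: The value grows.*** By (5) and (H2), $\omega(1-H(t_i'))\preceq2M\delta$. There are at most $B$ invariants, so Lemma 8(b) gives

$$\chi'\succeq\omega\chi'\succeq\omega-2BM\delta.$$

For $z=3(f-f')-1$ we have $P'-\theta P=(z+1-P)/(9R)$. So (5) gives $\omega(P'-\theta P)\succeq-M\delta$.

Multiply this by $\sum_{i<a}P'^{\,i}(\theta P)^{a-1-i}$, which lies between $0$ and $a\theta^a\le4Na$ in the order $\preceq$. We obtain $\omega P'^{\,a}\succeq Z-4NaM\delta$. Combining the two estimates,

$$V'\succeq Z-(4Na+2B)M\delta\succeq Z-\varepsilon.\tag{6}$$

In a SAFE clause, $Z=\theta^aV\succeq2V$, so (6) implies (2). In a REACH clause, (6) is the first line of (3).

***Step 4: Illegal controls have small weight.*** Add the generator $-h_j$. Then $z=3Bh_j-1\preceq-1$, so (5) gives $\omega\preceq-\omega z\preceq M\delta$. Hence $Z\preceq4NM\delta\le\varepsilon$. This implies the second line of (3).

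***Step 5: The grid captures the strategy.*** Fix a control $i$ and put $e_j=H(3+k\sigma_i-j)$. By the symmetry of $H$, we have $H(3-k\sigma_i+j)=1-e_{j+6}$. Therefore

$$\sum_{u\in\Gamma}\omega=\chi\prod_iS_i,\qquad S_i=\sum_{j=-k}^ke_j(1-e_{j+6}).$$

For $\alpha,\beta,\gamma$ between $0$ and $1$ in the order $\preceq$,

$$\alpha(1-\beta)+\beta(1-\gamma)-\alpha(1-\gamma)=\alpha\gamma(1-\beta)+(1-\alpha)\beta(1-\gamma)\succeq0.$$

Keep only the terms $j=-k,-k+6,\dots,k$ of $S_i$, and apply this inequality repeatedly. It yields

$$S_i\succeq e_{-k}(1-e_{k+6})=H\big(3+k(1+\sigma_i)\big)\,H\big(3+k(1-\sigma_i)\big).$$

Each argument on the right has the form $t=3+ky$ for a goal $y$. By (4), $\chi(t-2)\succeq-2Bk\delta\ge-M\delta$. By (H2), $\chi(1-H(t))\preceq2M\delta$.

Applying Lemma 8(b) to these $2m$ factors gives $\sum_{u\in\Gamma}\omega\succeq\chi-4mM\delta$. Since $\theta^a\ge2N$,

$$\frac1N\sum_{u\in\Gamma}Z\succeq2V-8mM\delta\succeq2V-\varepsilon.$$

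This is the last line of (3).

***Step 6: The initial state.*** By (W1), each $t_i$ is at least $4$ at the initial state. So there $\chi\ge1-B\delta\ge1/2$ and $V\ge3^{-a}/2=3\varepsilon$. Hence $W(s_{init})\ge1$.

***Step 7: The level.*** The numbers $k$, $R$ and $M$ are $B^{O(d^2)}$. The numbers $a$, $\log(1/\delta)$ and $\deg H$ are $(m+1)B^{O(d^2)}$.

Expand any of the derivations above into a sum of products. Each product contains:

- $O(B+m)$ factors from (H1), whose arguments have degree at most $d^2$;
- $O(a)$ factors among $P,P',1-P,1-P'$;
- $O(1)$ further factors, each a generator or given by Lemma 8(c) or (d), and each of level $B^{O(d^2)}$.

The number of terms in a sum does not affect its level. So all levels are at most $(m+1)^2B^{O(d^2)}$. The same bound holds for $k$ and for the degrees of $W_l$ and $Y$.

The clause program is thus feasible over the reals. Its data are rational, so it is feasible over the rationals. ∎

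## Appendix E: Proof of Theorem 7

***Item 1.*** We reduce from Subset Sum. Let $a_1,\dots,a_p$ be positive integers with sum $S$, and let $t\in\{1,\dots,S\}$ be the required sum. Put $w_i=a_i/S$, $\tau=t/S$ and $\eta=1/(2S)$.

The game has $X=[-1,1]$, REACH labels $0,\dots,p+1$, and initial state $(0,0)$.

- Label $0$ sets $x'=0$ and moves to label $1$.
- At a label $1\le i\le p$, states with $x+w_i>1$ are targets. Otherwise REACH picks $u\in[-1,1]$ with $u^2\ge1-\eta$, sets $x'=x+w_i(1+u)/2$, and moves to label $i+1$.
- At label $p+1$, states with $|x-\tau|<\eta$ are targets. Otherwise the game returns to $(0,0)$.

No play from the initial state meets a target at the labels $1,\dots,p$. On reaching label $p+1$, the value $x$ is within $\eta/2$ of a subset sum of the $w_i$. If no subset sums to $\tau$, then $|x-\tau|\ge3\eta/2$, and SAFE wins.

Suppose a subset sums to $\tau$, with partial sums $s_0=0,\dots,s_p=\tau$. Let REACH play $u=1$ or $u=-1$ according to membership in the subset. With $C=(p+2)/\eta^2$, put

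$$f_0=p+1,\qquad f_i=p+1-i+C(x-s_{i-1})^2\quad(1\le i\le p+1).$$

This function is non-negative. It drops by exactly $1$ at labels $0,\dots,p$ and by at least $1$ at label $p+1$. So it is a quadratic ranking certificate, and the strategy is affine.

With the invariant $I=1$ and $B$ large, all goals are non-negative constants except the decrease goal at label $p+1$. That label has two clauses, with generators $g=\pm(x-\tau)-\eta$, and the goal equals $Cg^2+2C\eta g$. So there is a witness of degree $2$.

***Item 2.*** By [14], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most $9/10$ of the clauses can be satisfied. Let $v(x)$ be the multilinear polynomial that gives the satisfied fraction on $\{-1,1\}^n$. It has degree at most $3$ and norm at most $2$.

Take $X=[-1,1]^n$. From the initial label $\mathtt R$, REACH chooses any $x'=u\in X$. The state then stays fixed at a SAFE label $\mathtt E$, where the target is $v>9/10$. A multilinear polynomial attains its maximum at a vertex, so SAFE wins in the negative case.

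In the satisfiable case, let $\sigma$ be a satisfying assignment, and put

$$f_{\mathtt R}=1,\qquad f_{\mathtt E}=0,\qquad I_{\mathtt R}=1,\qquad I_{\mathtt E}=v-19/20.$$

For $B\ge20$, the goals of the REACH clause are constants in $[0,2]$. The SAFE clause has the generator $g=9/10-v$, and $g+I_{\mathtt E}=-1/20$. So each of its goals $y$ equals

$$\Big(\frac{y+1}2\Big)^2+20\Big(\frac{y-1}2\Big)^2(g+I_{\mathtt E}).$$

These goals have degree at most $3$ and norm at most $4$. This gives a witness of degree $3$ and constant size. ∎
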